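# Exact Likelihoods for Linear Gaussian State Space Models in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based inference in a state space model normally makes a pass over all $T$ observations at every iteration. Buffered stochastic gradient MCMC avoids that pass at the price of noise, bias and a forgetting assumption. We show that linear Gaussian state space models need not pay any of these prices. One index, built from the data alone in near-linear time, returns the loglikelihood at any parameter to $b$ bits, in time polynomial in $\log T$, $b$ and the size of the parameter. The data are arbitrary, and the dynamics may have unit roots or be explosive. Unless the model is both unobservable and explosive, the index also returns gradients, EM statistics and smoothing marginals. Exact Metropolis–Hastings therefore has polylogarithmic expected cost per iteration. The likelihood result extends to ARMA and long-memory models. Finally, we prove that under the strong exponential time hypothesis no such index exists for hidden Markov models, even when they forget rapidly.

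## 1 Introduction

A state space model (SSM) describes a time series as a noisy view of a latent Markov chain. Fitting one requires the likelihood or its gradient at many parameter values, and each value requires filtering the whole series. For the linear Gaussian SSM (LGSSM), the Kalman filter does this in time linear in the length $T$. On long recordings, these repeated passes dominate the cost of inference.

Aicher, Ma, Foti and Fox [1] attack this cost with stochastic gradient Markov chain Monte Carlo (SGMCMC). They estimate the gradient from a short subsequence padded by a buffer. When the smoothing kernels contract with constant $L<1$, they prove that the bias decays geometrically in the buffer size. Three difficulties remain. The gradient is noisy. The sampler is approximate. The buffer must also grow without bound as $L\to1$, which is the regime of trends, persistent cycles and long memory. Later work treats nonlinear models [2] and develops other subsampling schemes in time [15] and in frequency [16].

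In this work, we ask whether the pass is needed at all once the data have been reorganized in advance. Our contributions are:

1. an index that evaluates the likelihood of every LGSSM to any prescribed precision in polylogarithmic time, along with gradients and smoothing marginals under a mild condition;
2. exact MCMC at polylogarithmic expected cost per iteration, and extensions to ARMA, long-memory and switching models;
3. conditional lower bounds that rule out such an index for hidden Markov models (HMMs) and for arbitrary patterns of missing data.

The closest earlier method is that of Martens [13]. It precomputes lagged moments and runs an approximate EM algorithm whose iterations do not depend on $T$. It relies on a steady-state filter and on a lag cutoff that must grow with the memory of the model. Corrections to the Whittle likelihood recover the exact likelihood [8, 19], but they process the whole series for each parameter. Parallel smoothers [12, 17] reduce the depth of the computation while keeping its work linear. To our knowledge, no earlier method evaluates the exact likelihood with $o(T)$ work uniformly over the parameter space.

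Our construction combines several known ideas. We compare a chain with its periodic version, as in the corrected Whittle likelihoods, and we combine messages over blocks, as in [17]. We sum over frequencies with a tree of expansions in the manner of the fast multipole method [9]; Moroz [14] gives a related data structure for polynomial evaluation. The tree is refined by a test borrowed from root isolation [4]. The key observation is that a model with an $n$-dimensional state has at most $2n$ poles. However long its memory is, only a few groups of frequencies need fine resolution.

Section 2 reviews LGSSMs and buffered gradients. Section 3 presents the index and the query algorithm, and Section 4 proves the error and cost bounds. Section 5 applies them to specific models and gives the lower bounds. The Supplement contains the proofs of the lemmas.

## 2 Background

### 2.1 Linear Gaussian State Space Models

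An LGSSM has states $x_t\in\mathbb R^n$ and observations $y_t\in\mathbb R^m$, with

$$
x_0\sim\mathcal N(\mu_0,P_0),\qquad x_t\mid x_{t-1}\sim\mathcal N(Ax_{t-1},Q),\qquad y_t\mid x_t\sim\mathcal N(Cx_t,R).
$$

The parameter is $\theta=(A,C,Q,R,\mu_0,P_0)$, where $Q,R,P_0$ are positive definite. Stack $w_t=(x_{t-1},x_t,y_t)$. Then

$$
\log p(x_t,y_t\mid x_{t-1},\theta)=-\tfrac12w_t^\top Hw_t-\tfrac12\log\det(2\pi Q)-\tfrac12\log\det(2\pi R),
$$

where

$$
H=(-A,I,0)^\top Q^{-1}(-A,I,0)+(0,-C,I)^\top R^{-1}(0,-C,I).
$$

The E-step of EM computes $\Xi=\sum_{t=1}^T\mathbb E[w_tw_t^\top\mid y,\theta]$. By Fisher's identity [5], the derivative in any coordinate of $(A,C,Q,R)$ is

$$
\partial\log p(y\mid\theta)=-\tfrac12\operatorname{tr}(\Xi\,\partial H)-\tfrac T2\,\partial\log(\det Q\,\det R). \tag{1}
$$

The derivatives in $(\mu_0,P_0)$ are obtained in the same way from the posterior mean and covariance of $x_0$.

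### 2.2 Buffered Stochastic Gradients

The estimator of [1] replaces $\Xi$ by a rescaled sum over a random subsequence of length $S$. It conditions only on observations within distance $B$ of that subsequence. For LGSSMs whose smoothing kernels contract, Theorem 2 of [1] bounds the resulting error by a multiple of $(T/S)L^{B/2}$. Making this bound small takes a buffer of order $\log T/(1-L)$, and the subsampling noise remains. Our method uses no buffer and does not assume contraction.

### 2.3 Cost Model

A *$\beta$-bit number* is a rational whose numerator and denominator are at most $2^\beta$ in absolute value. Observations and parameters have $\beta$-bit entries. We make no assumption about how the data were generated.

*Time* means bit operations on a random access machine. We also count *operations*, meaning arithmetic operations, comparisons and logarithms. A quantity is known *to $b$ bits* if each entry has absolute error at most $2^{-b}$. All $O(\cdot)$ constants in Sections 3 and 4 are absolute.

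## 3 General Framework

We first put the likelihood in a form that also covers switching models. We then express the message across a block as a sum of rational functions over frequencies, and describe an index for such sums.

### 3.1 Gaussian Chains

A *Gaussian chain with $J$ pieces* is a product of factors

$$
f_0(x_0)=e^{-\frac12(x_0-\mu_0)^\top P_0^{-1}(x_0-\mu_0)},\qquad f_t(x_{t-1},x_t)=e^{-\frac12w_t^\top H_tw_t}\quad(1\le t\le T).
$$

Here $H_t\succeq0$ is rational and constant on each of $J$ intervals that partition $\{1,\dots,T\}$. Let $Z=\int\prod_tf_t\,dx_{0:T}$. Let $M$ be the precision matrix of the normalized product, which we call the posterior. The chain is *$\kappa$-conditioned* if

$$
M\succeq\kappa^{-1}I,\qquad \kappa\ge\max\bigl\{2,\,T,\,n,\,m,\,\|H_t\|,\,\|P_0^{-1}\|,\,|\mu_0|,\,|y_t|\bigr\}.
$$

An LGSSM is a chain with one piece, and its loglikelihood differs from $\log Z$ by explicit log-determinants. Our costs depend on $\kappa$ only through $\log\kappa$.

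### 3.2 Block Messages

Consider a block of $N\ge2$ consecutive times on which $H_t=H$, and renumber them $1,\dots,N$. For $0\le j<N$, put

$$
\omega_j=e^{2\pi\mathrm ij/N},\qquad \hat y_j=\frac1N\sum_{t=1}^Ny_t\,\omega_j^{-t}.
$$

Define

$$
U(z)=\begin{pmatrix}z^{-1}I_n\\ I_n\\0\end{pmatrix},\quad E=\begin{pmatrix}0\\0\\I_m\end{pmatrix},\quad F(z)=U(1/z)^\top HU(z),\quad G(z)=U(1/z)^\top HE.
$$

Write $F_j=F(\omega_j)$ and $G_j=G(\omega_j)$. On the unit circle, $U(1/z)^\top=U(z)^*$, so $F$ is Hermitian there.

Replacing $f_1(x_0,x_1)$ by $f_1(x_N,x_1)$ closes the block into a loop, which the Fourier transform diagonalizes. Dividing out that one factor afterwards recovers the open block exactly.

**Lemma 1.** *If $F\succ0$ on the unit circle, then*

$$
\int\prod_{t=2}^Nf_t\;dx_{2:N-1}=\frac{Z^\circ\,\mathcal N\bigl((x_1,x_N)\mid\mu^\circ,\Gamma^\circ\bigr)}{f_1(x_N,x_1)}, \tag{2}
$$

*where, for $s,t\in\{1,N\}$,*

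$$
\mu^\circ_t=-\sum_j\omega_j^tF_j^{-1}G_j\hat y_j,\qquad \Gamma^\circ_{st}=\frac1N\sum_j\omega_j^{s-t}F_j^{-1},
$$

$$
\log Z^\circ=\frac{nN}2\log2\pi-\frac12\sum_j\log\det F_j-\frac N2\sum_j\hat y_j^*\bigl(E^\top HE-G_j^*F_j^{-1}G_j\bigr)\hat y_j.
$$

Cramer's rule reduces these formulas to scalar sums. Let $D(z)=z^n\det F(z)$ and $r=2n+1$. The following matrix functions are polynomials of degree at most $r$:

$$
\begin{gathered}
z^{n+e}\operatorname{adj}F\quad(e=-1,0,1),\qquad z^{n+e}(\operatorname{adj}F)\,G\quad(e=0,1),\\
z^n\bigl[(\det F)\,E^\top HE-G(1/z)^\top(\operatorname{adj}F)\,G\bigr].
\end{gathered} \tag{3}
$$

Since $\omega_j^N=1$, the quantities $\mu^\circ,\Gamma^\circ,\log Z^\circ$ are explicit combinations of the coefficients of (3) with the sums

$$
\sigma_k(a)=\sum_ja_j\frac{\omega_j^k}{D(\omega_j)}\quad(0\le k\le r),\qquad \tau=\sum_j\log|D(\omega_j)|. \tag{4}
$$

Only $1+m+m^2$ weight sequences $a$ occur: the constant sequence $1$, the entries of $\hat y_j$, and the entries of $\hat y_j\hat y_j^*$. None of them depends on the model.

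### 3.3 The Index

Fix a precision parameter $p\ge2$. An *aligned block* is a set $\{uN+1,\dots,(u+1)N\}\subseteq\{1,\dots,T\}$, where $N\ge2$ is a power of two. Every interval is a disjoint union of $O(\log T)$ aligned blocks and single times.

For each aligned block, arrange its frequencies in a binary tree. The *arcs* at level $\ell$, for $0\le\ell\le\log_2N$, are

$$
I=\{j:\ uN2^{-\ell}\le j<(u+1)N2^{-\ell}\},\qquad 0\le u<2^\ell.
$$

Give each arc a radius $\rho_I$ and a center $c_I$ with dyadic real and imaginary parts:

- For an internal arc, $\rho_I=2^{3-\ell}$, and $c_I$ lies within $2^{-\ell-1}$ of $e^{2\pi\mathrm i(u+1/2)2^{-\ell}}$.
- For a leaf $I=\{j\}$, $\rho_I=2^{1-p}$, and $c_I$ lies within $2^{-p}$ of $\omega_j$.

In both cases, $v_j=(\omega_j-c_I)/\rho_I$ satisfies $|v_j|\le\frac12$ for every $j\in I$. For each arc and each weight sequence, the index stores the moments

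$$
\sum_{j\in I}a_jv_j^k,\qquad 0\le k<p,
$$

to within $4^{-p}$.

A fast Fourier transform followed by direct summation builds one block's tables in $O(m^2pN\log N)$ operations. A working precision of $O(p+\beta+\log T)$ bits suffices. The whole index therefore takes $O(m^2pT\log^2T)$ operations and holds $O(m^2pT\log T)$ numbers.

### 3.4 Algorithm Pseudocode

Write $\|d\|_\diamond=|\operatorname{Re}d|+|\operatorname{Im}d|$.

**Algorithm 1** (the sums (4) for one block). Start at the root arc. At an arc $I$:

1. Expand $D(c_I+\rho_Iv)=\sum_kd_kv^k$.
2. If $4\sum_{k\ge1}\|d_k\|_\diamond>\|d_0\|_\diamond$, reject $I$ and visit its two children.
3. Otherwise accept $I$. For each $k\le r$, compute the first $p$ Taylor coefficients of $(c_I+\rho_Iv)^k/D(c_I+\rho_Iv)$. Pair them with the stored moments and add the result to $\sigma_k(a)$.
4. For an accepted arc, also pair the first $p$ coefficients of $\log(D(c_I+\rho_Iv)/d_0)$ with the moments of the constant weight. Add the real part, plus $|I|\log|d_0|$, to $\tau$.

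**Algorithm 2** (the normalizer $\log Z$).

1. Add $\eta\operatorname{diag}(0,I_n,0)$ to every $H_t$, with $\eta>0$ chosen in Section 4.3.
2. Split each piece into aligned blocks and single times.
3. Compute the message (2) of each block by Algorithm 1, taking real parts and symmetrizing $\Gamma^\circ$.
4. Multiply these messages by the factors they do not contain: $f_0$, the first factor of each block, and the factors at single times.
5. Integrate out the remaining $O(J\log T)$ states.

## 4 Error and Cost Bounds

Our main result is the following.

**Theorem 1.** *Fix $n,m,\beta,b,T$. From $y_{1:T}$ alone, one can build an index in time $T\cdot\operatorname{poly}(n,m,\beta,b,\log T)$ with the following property. For every $\theta$ with $\beta$-bit entries and state dimension at most $n$, each quantity below can be computed to $b$ bits in time $\operatorname{poly}(n,m,\beta,b,\log T)$:*

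1. *the loglikelihood of $y_{1:T}$, or of any contiguous segment treated as a series in its own right;*
2. *provided $(A,C)$ is observable or $A$ has spectral radius at most one: the gradient $\nabla\log p(y\mid\theta)$, the matrix $\Xi$, and the posterior mean and covariance of $(x_{t-1},x_t)$ for any given $t$.*

*The index can also be grown as observations arrive, in amortized time $\operatorname{poly}(n,m,\beta,b,\log T)$ per observation. It then answers these queries for the data seen so far.*

The bounds involve neither a contraction constant nor a stability margin. Theorem 1 follows from a statement about chains, which also gives explicit operation counts.

**Theorem 2.** *There is an absolute constant $c_0$ such that the following holds whenever $p\ge c_0n(b+\log\kappa)$. For any $\kappa$-conditioned chain with $J$ pieces, Algorithm 2 returns $\log Z$ to $b$ bits in*

$$
O\Bigl(J\bigl[\,n^2(n+m)^2+n^2m^2p\log(2n)\log^2T\,\bigr]\Bigr)
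$$

*operations. The posterior mean and covariance of any $(x_{t-1},x_t)$ have the same cost, and $\Xi$ costs $O((n+m)^2)$ times as much. All numbers involved have length polynomial in $J,n,m,p,\log T$ and the length of the input entries.*

For an LGSSM of fixed dimensions with $b+\log\kappa=O(\log T)$, this is $O(\log^3T)$ operations per likelihood or gradient.

Section 4.1 analyzes the sums over frequencies. Section 4.2 bounds $\kappa$ for LGSSMs. Section 4.3 combines the two.

### 4.1 Sums of Rational Functions

Let $\|D\|_1$ denote the sum of the absolute values of the coefficients of $D$.

**Lemma 2.** *Let $D$ have degree at most $r\ge1$ and satisfy $|D|\ge\delta>0$ on the unit circle. Suppose $2^p\ge7r2^r\|D\|_1/\delta$. Then Algorithm 1 rejects no leaf, visits $O(r\log(2r)\log N)$ arcs, and uses $O(rpm^2)$ operations per arc. Its errors are at most*

$$
6\cdot10^r\delta^{-1}\Bigl(N+\sum_j|a_j|\Bigr)2^{-p}\quad\text{for }\sigma_k(a),\qquad\qquad 4N2^{-p}\quad\text{for }\tau.
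$$

The number of arcs does not depend on how close the roots of $D$ are to the unit circle. This is why long memory does not enlarge the search. The algorithm never computes the roots, so repeated or clustered poles need no special treatment.

### 4.2 Conditioning of the LGSSM

**Lemma 3.** *Suppose $(A,C)$ is observable or $A$ has spectral radius at most one. Then the LGSSM chain is $\kappa$-conditioned with $\log\kappa\le\operatorname{poly}(n,m,\beta)+O(n\log T)$.*

### 4.3 Proof of Main Theorems

*Proof of Theorem 2.*

**Regularization.** The posterior has precision at least $\kappa^{-1}I$, and its linear coefficient has norm $\kappa^{O(1)}$. Its mean and covariance therefore have norm $\kappa^{O(1)}$. The same is true after adding to every $H_t$ a positive semidefinite matrix of norm at most two, because this can only increase $M$.

Along the perturbation in Step 1 of Algorithm 2,

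$$
\partial_\eta\log Z=-\tfrac12\,\mathbb E\sum_{t\ge1}|x_t|^2.
$$

This derivative, and the derivatives of the posterior mean and covariance, are bounded by $\kappa^{O(1)}$. Take $\eta$ to be the largest power of two below $2^{-b}\kappa^{-c}$, for a large absolute constant $c$. The perturbation then changes each of these outputs by at most $2^{-b-1}$. We work with the perturbed chain from now on.

**Block errors.** On the unit circle, we now have

$$
\eta I\preceq F\preceq4\kappa I,\qquad \|G\|\le4\kappa.
$$

Thus $|D|\ge\eta^n$ there. A coefficient of a polynomial is bounded by its maximum on the circle, so $D$ and the polynomials (3) have coefficients of size $\kappa^{O(n)}$. Every weight sequence satisfies $\sum_j|a_j|\le N\kappa^2$.

For large $c_0$, Lemma 2 applies with $\delta=\eta^n$. Since $\kappa\le\eta^{-1}$, it yields $\log Z^\circ$, $\mu^\circ$ and $\Gamma^\circ$ with error at most $\eta^{-O(n)}2^{-p}$.

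**Assembly.** We use the following bounds. If $X\succeq\lambda I$ and $X'$ is symmetric with $\|X'-X\|\le\lambda/2$, then

$$
\|X'^{-1}-X^{-1}\|\le\frac{2\|X'-X\|}{\lambda^2},\qquad |\log\det X'-\log\det X|\le\frac{2\dim X}{\lambda}\|X'-X\|. \tag{5}
$$

The matrix $\Gamma^\circ$ is a principal submatrix of the covariance of the loop. Its eigenvalues therefore lie in $[(4\kappa)^{-1},\eta^{-1}]$. Also $|\mu^\circ|\le\eta^{-O(1)}$. By (5), the logarithm of the message (2) is a quadratic function whose coefficients we know with error $\eta^{-O(n)}2^{-p}$.

Let $\xi$ collect the states that remain after Step 4. By Lemma 1, the exact product in that step equals $\prod_tf_t$ integrated over all other states. Write it as

$$
\exp\bigl(-\tfrac12\xi^\top\Lambda\xi+h^\top\xi+g\bigr).
$$

The matrix $\Lambda^{-1}$ is a principal submatrix of the posterior covariance, so $\Lambda\succeq\kappa^{-1}I$. The dimension of $\xi$ and the norms of $\Lambda$ and $h$ are at most $\eta^{-O(1)}$. Finally,

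$$
\log Z=g+\tfrac12h^\top\Lambda^{-1}h-\tfrac12\log\det(\Lambda/2\pi).
$$

A second use of (5) bounds the errors in $\log Z$, $\Lambda^{-1}h$ and $\Lambda^{-1}$ by $\eta^{-O(n)}2^{-p}$. This is at most $2^{-b-1}$ for large $c_0$.

To obtain the marginal of $(x_{t-1},x_t)$, make $t$ a single time in Step 2. Both states are then part of $\xi$.

**Cost.** For each piece, we find $D$ and the polynomials (3) by interpolation at $O(n)$ rational points where $F$ is invertible. This takes $O(n^2(n+m)^2)$ operations. Each piece has $O(\log T)$ blocks, and Lemma 2 gives the cost of each. The matrix $\Lambda$ is block tridiagonal, so the final integration takes $O(Jn^3\log T)$ operations.

Apart from logarithms, which enter the answer additively, a query uses exact rational arithmetic. It has a bounded number of stages. Each stage consists of polynomially many sums, products, power series divisions or linear solves of polynomial size. The lengths of the numbers therefore remain polynomial.

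**Second moments.** Let $u$ be a coordinate vector or a sum of two distinct coordinate vectors. Let $\Phi(s)$ be $\log Z$ for the original chain with every $H_t$ replaced by $H_t+suu^\top$. For $0\le s\le1$,

$$
\Phi'(0)=-\tfrac12u^\top\Xi u,\qquad 0\le\Phi''(s)=\tfrac14\operatorname{Var}_s\sum_t(u^\top w_t)^2\le\kappa^{O(1)}.
$$

Take a dyadic $s$ of order $2^{-b}\kappa^{-c}$, and evaluate $\Phi(0)$ and $\Phi(s)$ to $2b+O(\log\kappa)$ bits. The forward difference gives $u^\top\Xi u$ to $b+2$ bits. Polarization gives every entry of $\Xi$. The extra precision is covered by enlarging $c_0$. ∎

*Proof of Theorem 1.* Suppose first that $(A,C)$ is observable or $A$ has spectral radius at most one. Lemma 3 and Theorem 2 apply with $J=1$ and $p=\operatorname{poly}(n,m,\beta,b,\log T)$. This value of $p$ can be fixed before $\theta$ is known. A segment is handled identically, since it is also a union of $O(\log T)$ aligned blocks and single times. The gradient follows from (1) and the marginal of $x_0$. The coefficients in those formulas are at most $2^{\operatorname{poly}(n,m,\beta)}$, so polynomially many extra bits suffice.

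For the likelihood at a general $\theta$, we remove the unobservable states. If $C=0$, replace $A$ by zero. Otherwise, let the rows of $V$ be a rational basis of the row space of

$$
\mathcal O=(C;\,CA;\,\dots;\,CA^{n-1}).
$$

By the Cayley–Hamilton theorem, $VA=A'V$ and $C=C'V$ for some rational $A',C'$. The states $Vx_t$ form an observable LGSSM with the same law for $y$. Its covariances $VQV^\top$ and $VP_0V^\top$ are positive definite. Its parameters have polynomial length and are computable in polynomial time, so the first case applies.

For the online statement, build the tables of each aligned block when its last observation arrives. The total work is unchanged. ∎

## 5 Example Models

### 5.1 Exact MCMC for the LGSSM

A Metropolis–Hastings step accepts when $\log\mathsf U<\Delta$. Here $\mathsf U$ is uniform on $(0,1)$ and $\Delta$ is the log acceptance ratio. The classical squeeze method [6] turns an accurate approximation of $\Delta$ into an exact decision.

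**Corollary 1.** *Consider a Metropolis–Hastings sampler on LGSSM parameters with $\beta$-bit entries. With the index, it can make exactly the same decisions as the batch sampler, while running the Kalman filter with probability at most $4T^{-2}$ per iteration.*

*Proof.* Use Theorem 1 to compute $\hat\Delta$ within $\epsilon=T^{-2}$ of $\Delta$. If $|\log\mathsf U-\hat\Delta|>\epsilon$, the decision is determined. Otherwise, use the Kalman filter. This requires $|\log\mathsf U-\Delta|\le2\epsilon$, and $\log\mathsf U$ has density at most one. ∎

The expected number of operations spent on likelihoods is thus polylogarithmic per iteration. The approximate gradients can also drive Langevin or Hamiltonian proposals. They are deterministic functions of $\theta$, so the acceptance step corrects for their error.

### 5.2 ARMA and Long-Memory Models

Theorem 1 is polynomial in the state dimension and in the parameter length. It therefore applies to models that LGSSMs approximate at an exponential rate.

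**Corollary 2.** *The likelihood bounds of Theorem 1 also hold for:*

1. *stationary causal scalar Gaussian ARMA models of orders at most $n$, with no invertibility assumption;*
2. *Gaussian fractional noise, $\mathrm{ARFIMA}(0,d,0)$ with $0<d<\frac12$, where the bounds are also polynomial in $1/d_0$ for $d_0=\min\{d,1-2d\}$.*

The proof is in the Supplement. In the second case, the correlations decay only polynomially and are not summable. Approximating long memory by a sum of autoregressions is a known device [18]. Combined with the index, it gives the likelihood to any precision without reading the series again.

### 5.3 Switching Linear Dynamical Systems

Let the matrices $A_{z_t}$ and $Q_{z_t}$ depend on a mode sequence $z$, as in [1]. Given $z$, the model is a Gaussian chain whose pieces are the $J$ constant stretches of $z$.

Suppose $C$ has full column rank, or $\|A_k\|\le1$ for every mode $k$. If $x^\top Mx\le1$, then $x_0$, the increments $x_t-A_{z_t}x_{t-1}$ and the outputs $Cx_t$ are all bounded by $2^{\operatorname{poly}(n,m,\beta)}$. Either assumption then gives $|x_t|\le T\,2^{\operatorname{poly}(n,m,\beta)}$. Hence $\log\kappa\le\operatorname{poly}(n,m,\beta)+O(\log T)$.

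By Theorem 2, computing $\log p(y\mid z,\theta)$ takes $J\cdot\operatorname{poly}(n,m,\beta,b,\log T)$ operations. A collapsed sampler over the parameters and the switching times therefore pays for the number of switches, and only polylogarithmically for the length of the series.

### 5.4 Hidden Markov Models and Missing Data

We now show that Theorem 1 has no counterpart for HMMs. We use the randomized strong exponential time hypothesis (SETH). By the sparsification lemma [11], it has the following consequence. For every $\delta>0$, there is $c_1$ such that no bounded-error algorithm decides satisfiability of CNF formulas with $v$ variables and $c_1v$ clauses in time $O(2^{(1-\delta)v})$.

**Theorem 3.** *Assume SETH, and fix $\alpha\ge1$ and $0<\epsilon<1$. There is a constant $c$ for which no bounded-error algorithm can preprocess a series in time $O(T^\alpha)$ and then compute loglikelihoods within $1/4$ in time $O(T^{1-\epsilon})$ per query. This holds for each of the following classes, with entries of $O(\log T)$ bits:*

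1. *HMMs with at most $c\log T$ states and either three output symbols or scalar Gaussian emissions;*
2. *LGSSMs with a scalar state and at most $c\log T$ outputs, when arbitrary entries of the observation vectors may be missing.*

The reduction passes through orthogonal vectors, following Williams [21]. Similar encodings give lower bounds for pattern matching and indexing [3, 7].

*Proof.* Take $c_1$ corresponding to $\delta=\epsilon/(3\alpha)$, and consider a formula with $v$ variables and $k=c_1v$ clauses. Split off $v_1=\lfloor v/(2\alpha)\rfloor$ variables. For each assignment of these variables, let $e_i\in\{0,1\}^k$ mark the clauses that it does not satisfy. Define a vector $q$ in the same way for each assignment of the remaining variables. The formula is satisfiable exactly when $q^\top e_i=0$ for some pair. We encode all the $e_i$ in the data, and each $q$ in one query.

**HMMs.** Use the series $\#\,e_1\,\#\,e_2\cdots\#\,e_{2^{v_1}}\,\#$ over the alphabet $\{0,1,\#\}$. Given $q$, define an automaton with states $0,1,\dots,k+1$, starting at $0$:

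- The symbol $\#$ sends every state to $1$.
- From a state $j\in\{1,\dots,k\}$, a bit $u$ with $uq_j=0$ leads to $j+1$.
- Every other move leads to $0$.

Let the automaton generate its own input. From state $k+1$, it draws $\#$ with probability $2/3$ and each bit with probability $1/6$. From every other state, it draws a uniform symbol. The pair consisting of the automaton state and the last symbol is the hidden state of an HMM with $3(k+2)$ states. The probability $P(y)$ of our series satisfies

$$
\log P(y)=-T\log3+\bigl|\{i:q^\top e_i=0\}\bigr|\log2.
$$

An answer within $1/4$ determines this count.

For Gaussian emissions, code the symbols as $0,1,2$, and emit each code with variance $T^{-2}$. The density of the coded series is $(T^2/2\pi)^{T/2}(P(y)+\zeta)$, where $0\le\zeta\le e^{-T^2/2}$. Since $P(y)\ge3^{-T}$, the count is again determined for large $T$.

**Missing data.** Take $T=2^{v_1}$, $m=k$ and $s=T^2$. At time $t$, observe only the coordinates marked by $e_t$, and give each of them the value $s$. Query the model $A=0$, $Q=s$, $C=q$, $R=I$. Let $o_t$ be the number of observed coordinates, and let $h_t=q^\top e_t$. The rank-one inverse and determinant formulas give

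$$
-2\log p(y\mid\theta)=\sum_t\Bigl[o_t\log2\pi+s^2(o_t-h_t)+\log(1+sh_t)+\frac{s^2h_t}{1+sh_t}\Bigr].
$$

The sums of the first two terms can be computed from $q$ and the stored vector $\sum_te_t$. The last term is zero if $h_t=0$, and otherwise lies in $[s-1,s]$. After subtracting the known terms, what remains is

$$
s\,\bigl|\{t:h_t\ge1\}\bigr|+O\bigl(T\log(Tk)\bigr).
$$

Since $s=T^2$, this determines the count for large $T$.

**Running time.** In both cases $T=2^{v_1}\operatorname{poly}(v)$ and $k=O(\log T)$. Taking the median over $O(v)$ independent copies of the algorithm makes all answers correct with high probability. Preprocessing and the $2^{v-v_1}$ queries take total time

$$
\bigl(2^{v/2}+2^{v-\epsilon v_1}\bigr)\operatorname{poly}(v)=O\bigl(2^{(1-\delta)v}\bigr),
$$

contrary to SETH. ∎

In the three-symbol construction, the hidden state is determined by the last $k+1$ observations. A buffer of size $O(\log T)$ therefore has no error at all. The obstruction is the cost of summing over the series, and it persists under rapid forgetting.

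## 6 Conclusions

For LGSSMs, the linear cost of a likelihood evaluation can be paid once for all parameters. After that, likelihoods take polylogarithmic time to any prescribed precision. Outside the unobservable explosive case, the same is true of gradients and smoothing marginals. This removes the bias, subsampling noise and forgetting assumption of buffered SGMCMC for these models. Under SETH, no comparable index exists for HMMs.

The results have limits. They control the cost of an iteration and do not bound the number of iterations. The index exceeds the data in size by a polylogarithmic factor. Our precision bounds are conservative, and we report no numerical experiments. Theorem 3 concerns a growing number of states and unrestricted queries, so it leaves room for methods that fix the number of states or stay near one parameter value. Natural next questions are a floating-point stability analysis and the extension to irregular observation times.

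# Supplement

## A Proofs of Lemmas in Sections 3 and 4

*Proof of Lemma 1.* Set $x_0=x_N$ and write $x_t=\sum_j\hat x_j\omega_j^t$. Then

$$
w_t=\sum_j\bigl(U(\omega_j)\hat x_j+E\hat y_j\bigr)\omega_j^t.
$$

Parseval's identity gives

$$
\sum_{t=1}^Nw_t^\top Hw_t=N\sum_j\Bigl(\hat x_j^*F_j\hat x_j+2\operatorname{Re}\hat x_j^*G_j\hat y_j+\hat y_j^*E^\top HE\,\hat y_j\Bigr).
$$

The precision of the loop is thus block circulant with Fourier blocks $F_j$. Its determinant is $\prod_j\det F_j$, and the $(s,t)$ block of its inverse is $N^{-1}\sum_j\omega_j^{s-t}F_j^{-1}$.

The quadratic form is minimized at $\hat x_j=-F_j^{-1}G_j\hat y_j$. These coefficients have the conjugate symmetry of a real sequence. Completing the square shows that $f_1(x_N,x_1)\prod_{t=2}^Nf_t$ equals $Z^\circ$ times a Gaussian density whose $(x_1,x_N)$ marginal is $\mathcal N(\mu^\circ,\Gamma^\circ)$. Integrate over $x_{2:N-1}$ and divide by $f_1(x_N,x_1)$, which does not involve those variables. ∎

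*Proof of Lemma 2.* Since $|d|\le\|d\|_\diamond\le\sqrt2|d|$, every accepted arc satisfies

$$
\sum_{k\ge1}|d_k|\le|d_0|/2. \tag{6}
$$

Conversely, an arc is accepted whenever $\sum_{k\ge1}|d_k|\le|d_0|/6$.

**Leaves.** At a leaf, $|c_I|+\rho_I\le2$. Expanding each monomial gives

$$
\sum_{k\ge1}|d_k|\le\|D\|_1\,r\,2^{r-1}\rho_I\le\delta/7.
$$

Since $|D(\omega_j)|\ge\delta$, we also have $|d_0|\ge6\delta/7$. Every visited leaf is therefore accepted, and the accepted arcs partition the frequencies.

**Number of arcs.** Fix an internal level, with common radius $\rho$. Let $\zeta_i$ be the roots of $D$, counted with multiplicity. If $c$ is not a root, factoring $D$ gives

$$
\frac{\sum_{k\ge1}|d_k|}{|d_0|}\le\prod_i\Bigl(1+\frac\rho{|c-\zeta_i|}\Bigr)-1.
$$

As $e^{1/8}-1<1/6$, a rejected center must satisfy $\sum_i\rho/|c-\zeta_i|>1/8$. Roots farther away than $16r\rho$ contribute at most $1/16$. Thus every rejected center, including one that is itself a root, satisfies

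$$
\sum_{i:\,|c-\zeta_i|\le16r\rho}\min\Bigl\{1,\frac\rho{|c-\zeta_i|}\Bigr\}\ge\frac1{16}. \tag{7}
$$

The centers lie within $\rho/16$ of equally spaced points on the circle, whose angular spacing is $\pi\rho/4$. Hence a disc of radius $u\rho$, with $u\ge1$, contains $O(u)$ centers. Summing over dyadic annuli, each root contributes $O(\log(2r))$ to the total of (7) over all centers. There are therefore $O(r\log(2r))$ rejections per level. Every visited arc other than the root is the child of a rejected arc, which proves the count.

**Accuracy.** On an accepted arc, (6) gives

$$
|d_0|/2\le|D(c_I+\rho_Iv)|\le3|d_0|/2\qquad(|v|\le1).
$$

The disc contains a point of the unit circle. Thus $|d_0|\ge2\delta/3$, and $|D|\ge\delta/3$ throughout the disc. The disc also lies in $\{|z|\le10\}$. By Cauchy's estimate, every Taylor coefficient of $(c_I+\rho_Iv)^k/D(c_I+\rho_Iv)$ is at most $3\cdot10^r/\delta$ in modulus.

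Because $|v_j|\le\frac12$, truncating the series contributes at most

$$
6\cdot10^r\delta^{-1}2^{-p}\sum_j|a_j|.
$$

There are at most $N$ accepted arcs, so rounding the moments contributes at most $3\cdot10^r\delta^{-1}Np4^{-p}$. This proves the bound for $\sigma_k(a)$.

By (6), $|\log(D/d_0)|\le\log2<1$ on the disc. For $\tau$, truncation therefore contributes at most $2N2^{-p}$ and rounding at most $N2^{-p}$. Evaluating each $\log|d_0|$ to $p$ bits contributes at most another $N2^{-p}$.

**Work per arc.** The hypothesis implies $p\ge r$. The Taylor shift of $D$ takes $O(r^2)$ operations. The series for $1/D$ and for $\log(D/d_0)$ take $O(rp)$, using the recurrence for series division and the identity $(\log D)'=D'/D$. Each multiplication by $c_I+\rho_Iv$ takes $O(p)$. Pairing all the series with the moments takes $O(rpm^2)$. ∎

*Proof of Lemma 3.* Here "poly" means a polynomial in $n,m,\beta$. The inverse of a nonsingular rational matrix with entries of polynomial length has norm at most $2^{\rm poly}$. This gives the required bounds on $\|H\|$ and $\|P_0^{-1}\|$.

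It remains to bound $M$ from below. Put $\varepsilon_t=x_t-Ax_{t-1}$, so that

$$
x^\top Mx=x_0^\top P_0^{-1}x_0+\sum_{t=1}^T\bigl(\varepsilon_t^\top Q^{-1}\varepsilon_t+(Cx_t)^\top R^{-1}Cx_t\bigr).
$$

If $x^\top Mx\le1$, then $|x_0|$, $|\varepsilon_t|$ and $|Cx_t|$ for $t\ge1$ are all at most $2^{\rm poly}$. It suffices to deduce $\max_t|x_t|\le2^{\rm poly}T^{O(n)}$.

Suppose $A$ has spectral radius at most one. Its Schur form is a diagonal matrix of norm at most one, plus a strictly upper triangular matrix of norm at most $\|A\|+1$. Any product containing $n$ of the triangular factors vanishes. Hence, for $t\le T$,

$$
\|A^t\|\le\sum_{i<n}\binom ti(\|A\|+1)^i\le n\bigl(T(\|A\|+1)\bigr)^n. \tag{8}
$$

The claim follows from $x_t=A^tx_0+\sum_{s=1}^tA^{t-s}\varepsilon_s$.

Suppose instead that $(A,C)$ is observable. For $1\le t\le T-n+1$ and $0\le i<n$,

$$
CA^ix_t=Cx_{t+i}-\sum_{s=1}^iCA^{i-s}\varepsilon_{t+s}.
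$$

Thus $|\mathcal Ox_t|\le2^{\rm poly}$. The rational matrix $\mathcal O^\top\mathcal O$ is nonsingular, so $|x_t|\le2^{\rm poly}$. Every remaining state comes at most $n$ steps after $x_0$ or after one of these states, and obeys a bound of the same form. ∎

## B Additional Model Details

*Proof of Corollary 2.* Let $\Sigma\succeq\lambda I$ be a $T\times T$ covariance matrix, and suppose $\|\Sigma'-\Sigma\|\le\lambda/2$. Differentiating along the segment between them gives

$$
\bigl|\log\mathcal N(y\mid0,\Sigma')-\log\mathcal N(y\mid0,\Sigma)\bigr|\le\|\Sigma'-\Sigma\|\Bigl(\frac T\lambda+\frac{2|y|^2}{\lambda^2}\Bigr). \tag{9}
$$

It therefore suffices to bound $\Sigma$ from below and to approximate it by the covariance of an LGSSM.

**ARMA models.** Let $\varphi$ and $\vartheta$ be the autoregressive and moving average polynomials, with $\varphi(0)=\vartheta(0)=1$. Let $\sigma^2$ be the innovation variance. For $u\in\mathbb R^T$, put $\hat u(\omega)=\sum_tu_te^{\mathrm it\omega}$. Then

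$$
u^\top\Sigma u=\sigma^2\int_0^{2\pi}|\hat u(\omega)|^2\,\frac{|\vartheta(e^{\mathrm i\omega})|^2}{|\varphi(e^{\mathrm i\omega})|^2}\,\frac{d\omega}{2\pi}.
$$

Causality gives $|\varphi|\le2^n$ on the circle. Factor $\vartheta(z)=\prod_{i=1}^n(1-\zeta_iz)$. For each nonzero $\zeta_i$, remove the angles within $\pi/(2nT)$ of $-\arg\zeta_i$. On the remaining set, each factor has modulus at least $1/(nT)$.

The removed set has length at most $\pi/T$. Since $|\hat u|^2\le T|u|^2$, it carries at most half of the integral of $|\hat u|^2$. Thus

$$
\Sigma\succeq\tfrac12\sigma^2(2nT)^{-2n}I.
$$

The companion representation of the model has state dimension at most $n+1$ and a stable matrix $A$. Its covariances $Q,R,P_0$ may be singular. They have rational entries of polynomial length, since $P_0$ solves a rational linear system. Add $\eta I$ to each of them. By (8), this changes $\Sigma$ by at most $\eta\,2^{\operatorname{poly}(n,\beta)}T^{O(n)}$. By (9), a choice with $\log(1/\eta)=\operatorname{poly}(n,\beta,b,\log T)$ is accurate enough. Apply Theorem 1.

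**Fractional noise.** The spectral density with respect to $d\omega/2\pi$ is $\sigma^2|1-e^{\mathrm i\omega}|^{-2d}\ge\sigma^2/2$. Hence $\Sigma\succeq\sigma^2I/2$. The autocovariance formula of [10], written as a beta integral, is

$$
\gamma(k)=\frac{\sigma^2\sin\pi d}{\pi}\int_0^1a^{k+d-1}(1-a)^{-2d}\,da=\frac{\sigma^2\sin\pi d}{\pi}\int_{\mathbb R}\phi_k(u)\,du.
$$

Here $a(u)=(1+e^{-u})^{-1}$ and $\phi_k(u)=a(u)^{k+d}(1-a(u))^{1-2d}$.

In the strip $|\operatorname{Im}u|<\pi/2$, both $e^u$ and $e^{-u}$ have positive real part. Therefore

$$
|a(u)|\le\min\{1,e^{\operatorname{Re}u}\},\qquad |1-a(u)|\le\min\{1,e^{-\operatorname{Re}u}\}.
$$

So $\phi_k$ is analytic in the strip, and $|\phi_k(u)|\le e^{-d_0|\operatorname{Re}u|}$ for every $k\ge0$.

We use Theorem 5.1 of [20]. Suppose a function is analytic in $|\operatorname{Im}u|<\chi$, tends to zero uniformly there, and has absolute integral at most $K$ on each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2K/(e^{2\pi\chi/h}-1)$.

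In our case $\chi=\pi/2$ and $K=2/d_0$. Discarding the nodes with $|jh|>u_0$ adds an error of at most $(2/d_0)e^{-d_0(u_0-h)}$. It follows that

$$
O\bigl(d_0^{-1}\log^2(1/(d_0\eta))\bigr)
$$

nodes approximate every $\gamma(k)$ within $\sigma^2\eta$ by a sum $\sum_j\nu_ja_j^k$, with $\nu_j>0$ and $0<a_j<1$.

This sum is the autocovariance of a sum of independent stationary autoregressions. After adding observation noise, we obtain the LGSSM

$$
A=\operatorname{diag}(a_j),\quad C=(1,\dots,1),\quad P_0=\operatorname{diag}(\nu_j),\quad Q=\operatorname{diag}\bigl(\nu_j(1-a_j^2)\bigr),\quad R=\sigma^2\eta,
$$

with $\mu_0=0$. The numbers $a_j$, $1-a_j$ and $\nu_j$ are all at least $2^{-\operatorname{poly}(\beta,\,1/d_0,\,\log(1/\eta))}$. Rounding $a_j$ and $\nu_j$ to polynomially many bits therefore preserves positivity and changes the first $T$ autocovariances by at most $\sigma^2\eta$.

The total covariance error is $O(\sigma^2T\eta)$ in operator norm. By (9), it suffices to take $\log(1/\eta)=O(b+\beta+\log T)$. Theorem 1 completes the proof. ∎
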